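# Pricing Black–Scholes swing puts in time polynomial in the number of refraction periods and of digits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the swing put on a basket of $d$ assets in a nondegenerate Black–Scholes model with a positive interest rate and no dividends. The model and the maturity are fixed, while the number of rights and the refraction time $\delta$ are arbitrary. We prove that the price can be computed to accuracy $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$, $1/\delta$ and the length of the input. The polynomial does not depend on the number of rights. The proof rests on derivative estimates of all orders for the exercise surfaces. These hold up to the dates at which the surfaces jump, and they do not deteriorate along the cascade of stopping problems.

## 1 Introduction

Carmona and Touzi [11] modelled a swing option as a multiple stopping problem with a refraction time. Ben Latifa, Bonnans and Mnif [7] approximated it by optimal quantization. Following Bally and Pagès [5], they obtained a quantization error $O(M^{1+1/d}N^{-1/d})$ with $M$ time steps and $N$ nodes. For the Black–Scholes put they also proved convergence of a monotone scheme, counted its operations and compared it with finite differences. Here we ask how expensive the problem itself is, jointly in the accuracy and in the size of the contract.

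Let $r>0$, let $\sigma$ be an invertible $d\times d$ matrix with rows $\sigma_i$, and let
$$dS^i_t=S^i_t\,(r\,dt+\sigma_i\cdot dW_t),\qquad \phi(S)=\Big(1-\sum_iS^i\Big)^+ .$$
Other strikes and positive weights reduce to this case by scaling. With $\ell$ rights, maturity $T$ and refraction time $\delta\in(0,T]$, the price is
$$v^{(\ell)}(S_0)=\sup\ \mathbb E\sum_{i=1}^{\ell}e^{-r\tau_i}\phi(S_{\tau_i})\mathbf 1_{\{\tau_i\le T\}},\tag{1.1}$$
where the supremum is over stopping times with $\tau_{i+1}\ge\tau_i+\delta$. At most $1+T/\delta$ rights can be used, so we assume $\ell\le1+T/\delta$.

Our main result, Theorem 5.2, says that for fixed $d$ and fixed rational $r,\sigma,T$, the price (1.1) can be computed deterministically to accuracy $\varepsilon$ with
$$\big(2+1/\delta+\log(1/\varepsilon)+\text{length of the input}\big)^{C}\tag{1.2}$$
bit operations, where $C$ does not depend on $\ell$ or $\delta$. The same holds for the exercise surfaces. The published error bounds for swing options that we know, such as those of [6, 7], give a cost which is a power of $1/\varepsilon$.

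The main difficulty is the uniformity in $\ell$ and $\delta$, which does not follow by iterating a fast solver for one right. The obstacle and the terminal value of the $k$-th stopping problem are produced by the previous one, and a new singularity appears at each date $T-j\delta$. A fixed loss per right, whether in a nondegeneracy constant, a radius of analyticity or the proportion of correct digits, would make the cost exponential in $\ell$. Theorem 4.1 bounds all derivatives of all the exercise surfaces without such a loss. Theorem 5.1 then reduces each stopping problem to linear programs in which no free boundary appears.

For one asset, Ano [4] proved that the exercise regions of (1.1) are ordered and that their boundaries are locally Lipschitz between the dates $T-j\delta$. De Angelis and Kitapbayev [14] treated the variant in which all rights must be used. For one right, Laurence and Salsa [19] proved smoothness of multi-asset exercise boundaries away from maturity, and Andersen, Lake and Offengenden [2] observed very fast convergence of a collocation method.

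Our linear program is close to that of Christensen [12], who minimizes over harmonic majorants. Exactness of such majorants is the representability question of [13, 17]. We avoid it by constructing a smooth superharmonic majorant. We also use the probabilistic approach to Lipschitz boundaries of [15], a barrier argument of Caffarelli [10], the hodograph transform [18], Angenent's parameter method [3] and Alinhac's good unknown [1].

Section 2 writes (1.1) as a chain of obstacle problems. Section 3 gives estimates of finite order for the exercise surfaces, and Section 4 gives estimates of all orders. Section 5 contains the scheme, its convergence and its complexity.

## 2 Background

**Notations.**

- $C,c$ are positive constants depending only on $d,r,\sigma,T$. They may change from line to line, and they never depend on $\delta$, $\ell$ or the index $k$ of a right.
- $P$ stands for any quantity $(2+1/\delta)^C$.
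- For $0<t\le T$ we put $L=L(t)=2+1/\delta+\log(T/t)$, and $\Gamma_m$ stands for any quantity $(L+m)^{C(m+1)}$. By the formulas of Leibniz and Faà di Bruno, bounds $\Gamma_m$ on derivatives of order $m$ are preserved by products and compositions.
- $\mathcal H=\partial_t-\frac12\Delta$, and $G_t$ is the heat semigroup, with kernel $K_t$.
- A derivative $\partial_t^i\partial_X^\beta$ has parabolic order $2i+|\beta|$.

We use the standard Harnack and Schauder estimates for linear parabolic equations with Dirichlet, oblique and conormal conditions [20].

### 2.1 The cascade of stopping problems

Rotate $W$ so that all the $\sigma_i$ have the same first component $\kappa>0$. From now on $t$ is a time to maturity. Write $X=(x,y)\in\mathbb R\times\mathbb R^{d-1}$ and
$$S^i=e^{\sigma_i\cdot X-(r-|\sigma_i|^2/2)t},\qquad \Sigma(t,X)=\sum_iS^i,\qquad \varphi=e^{rt}(1-\Sigma).$$
Then $X$ moves as a Brownian motion, $\mathcal H\varphi=re^{rt}$, $\partial_x\Sigma=\kappa\Sigma$, and $\log\Sigma$ is Lipschitz. Let $V_k(t,X)$ be $e^{rt}$ times the price with $k$ rights. Since rights may be left unused, we can take $\varphi$ as the payoff instead of $\varphi^+$.

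Put $t_k=(k-1)\delta$. We have $V_k=V_{k-1}$ for $t<t_k$, so it suffices to study $U_k(t)=V_k(t_k+t)$, with $U_0=0$. By the reduction principle for multiple stopping [8] (see also [4, Section 3]), $U_k$ is the value of the single stopping problem with obstacle and initial value
$$\psi_k(t)=\varphi(t_k+t)+G_\delta U_{k-1}(t),\qquad U_k(0)=\max\{\psi_k(0),U_{k-1}(\delta)\}.$$
Define
$$u_k=U_k-\psi_k,\quad \pi_k(t)=U_k(t)-G_tU_k(0),\quad g_k=\pi_k-u_k,$$
$$f_k=\mathcal H\psi_k,\qquad h_k=U_{k-1}(\delta)-\psi_k(0),$$
and $f_0=\pi_0=0$. Thus $\pi_k$ is the early exercise premium and $g_k$ is its obstacle.

The theory of variational inequalities [9], applied inductively, shows that $U_k$ is bounded, continuous and locally in $W^{2,1}_p$ for $t>0$ and all finite $p$, with $\mathcal HU_k=f_k\mathbf 1_{\{u_k=0\}}$. Hence
$$f_k=re^{r(t_k+t)}+G_\delta\big(f_{k-1}\mathbf 1_{\{u_{k-1}=0\}}\big),\qquad \pi_k(t)=\int_0^tG_{t-q}\big(f_k\mathbf 1_{\{u_k=0\}}\big)(q)\,dq,\tag{2.1}$$
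$$u_k(t,X)=\max_{\tau\le t}\ \mathbb E\Big[h_k^+(X+W_t)\mathbf 1_{\{\tau=t\}}-\int_0^\tau f_k(t-q,X+W_q)\,dq\Big].\tag{2.2}$$
The definitions also give
$$h_k=\pi_{k-1}(\delta)-\varphi(t_k),\qquad h_k=u_{k-1}(\delta)-G_\delta h_{k-1}^-\quad(k\ge2),\tag{2.3}$$
$$g_k=p_k-\mathcal E_k,\qquad p_k(t)=\int_0^tG_{t-q}f_k(q)\,dq,\qquad \mathcal E_k(t)=G_th_k^+.\tag{2.4}$$
With $m_k=\max\{\varphi(t_k),\pi_{k-1}(\delta)\}$ we have $U_k(0)=G_\delta U_{k-1}(0)+m_k$, so that
$$g_k(t)=\varphi(t_k+t)+G_\delta\pi_{k-1}(t)-G_tm_k,\qquad V_\ell(T)=\pi_\ell(T-t_\ell)+\sum_{k=1}^\ell G_{T-t_k}m_k .\tag{2.5}$$

We work with $k\le\ell$ and $t\le T$. From (2.1),
$$r\le f_k\le P,\qquad 0\le\pi_k\le Pt,\qquad |\nabla f_k|+|\nabla\pi_k|+|\nabla m_k|\le P .$$
We have $h_k\ge-\varphi(t_k)$ by (2.3). We also have $u_k\ge-\varphi(t_k+t)$, because $U_k\ge G_\delta U_{k-1}$.

By induction in (2.1)–(2.3), the functions $h_k$, $u_k$ and $-f_k$ are nondecreasing in every direction of the cone $\{e:\sigma_i\cdot e\ge0\text{ for all }i\}$. The direction of $x$ is interior to this cone, so
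$$|\nabla h_k|\le C\partial_xh_k,\qquad|\nabla u_k|\le C\partial_xu_k .\tag{2.6}$$
We may therefore write $\{h_k\le0\}=\{x\le\gamma_k(y)\}$ and $\{u_k=0\}=\{x\le s_k(t,y)\}$. The functions $\gamma_k$ and $s_k$ will be shown to be finite, and they are then $C$-Lipschitz in $y$. We call $s_k$ the $k$-th exercise surface.

### 2.2 Polynomial approximation

**Lemma 2.1** *Let $\Lambda\ge M\ge C$. Let $F$ be defined on a box of dimension at most $d+1$ with sides between $1$ and $\Lambda$. Suppose that its derivatives of order $m\le M$ are bounded by $\Lambda^{m+1}$. Then some polynomial of degree at most $\Lambda^C$ is within $e^{-M}$ of $F$ in $C^2$.*

*Proof.* Substitute cosines for the variables and integrate by parts $M$ times. The Chebyshev coefficient of index $j$ is at most $\Lambda^{CM}|j|^{-M}$. The corresponding polynomial has $C^2$ norm at most $C|j|^4$. Now sum over $|j|>\Lambda^{C'}$ with $C'$ large. □

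Chebyshev interpolation and Gauss quadrature therefore reach the same accuracy with $\Lambda^C$ nodes. They amplify errors at the nodes by at most $\Lambda^C$. By Markov's inequality, this also holds for interpolation in the $C^2$ norm.

## 3 The exercise surfaces

### 3.1 The initial data

**Lemma 3.1** *For every $C_1$ there is $C_2$ such that, with $\rho(t)=C_2\sqrt{t\log(2+1/\delta+1/t)}$, every stopping time $\tau\le t$ satisfies*
$$\mathbb E\big[e^{C_1|W_t|};\ \tau=t,\ |W_t|>\rho(t)\big]\le(2+1/\delta)^{-C_1}\,\mathbb E\tau .$$

*Proof.* It suffices to treat one coordinate. Put $\lambda=\rho/t$. The variable
$$\cosh(\lambda W_\tau)e^{-\lambda^2\tau/2}-1+\lambda^2\tau/2$$
is nonnegative and has mean $\lambda^2\mathbb E\tau/2$. If $\rho^2\ge4t$, it is at least $\frac14e^{\rho^2/4t}e^{\lambda|W_t|/4}$ on the event considered. For large $C_2$ we have $\lambda\ge4C_1$ and $2\lambda^2e^{-\rho^2/4t}\le(2+1/\delta)^{-C_1}$. □

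Choose $C_0$ so that $h_k>0$ and $u_k>0$ for $x\ge\gamma_1(y)+C_0$. Then fix $C_2$ so that, for $x\le\gamma_1(y)+C_0+\sqrt T$,
$$\mathbb E\big[(h_k^++|W_t||\nabla h_k^+|)(X+W_t);\ \tau=t,\ |W_t|>\rho(t)\big]\le\tfrac r2\,\mathbb E\tau .\tag{3.1}$$
By (2.2) and $f_k\ge r$,
$$u_k(t,X)=0\quad\text{if }h_k\le0\text{ on the ball of radius }\rho(t)\text{ about }X.\tag{3.2}$$

**Proposition 3.1** *The graph of $\gamma_k$ lies within $C\rho(\delta)$ of $\{\Sigma(t_k,\cdot)=1\}$. Moreover*
$$P^{-1}\le e^{-\kappa(x-\gamma_k)}\partial_xh_k\le P\quad(x\ge\gamma_k),\qquad h_k^-\ge P^{-1}\min(1,\gamma_k-x)\quad(x\le\gamma_k).$$

*Proof.* By (3.2) with $k=1$, the American put of maturity $\delta$ is exercised at once when $\Sigma\le e^{-\rho_0}$, where $\rho_0=C\rho(\delta)$. At most one right can be used in a half-open period of length $\delta$. So for $k\ge2$,
$$\pi_{k-1}(\delta)=V_{k-1}(t_k)-G_\delta V_{k-1}(t_k-\delta)$$
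is at most $e^{rt_k}$ times the price of that put. Hence $h_k\le0$ where $\Sigma(t_k,\cdot)\le e^{-\rho_0}$. Together with $h_k\ge e^{rt_k}(\Sigma-1)$, this locates $\gamma_k$.

Let $Z=\kappa^{-1}\partial_x-1$, so that $Zh_1=1$. If $Zh_k\ge0$, then $e^{-\kappa x}h_k^+$ and $-e^{-\kappa x}f_k$ are nondecreasing in $x$, and (2.2) gives $Zu_k\ge0$. By (2.3) and induction,
$$Zh_k=Zu_{k-1}(\delta)+G_\delta\big(\mathbf 1_{\{h_{k-1}\le0\}}Zh_{k-1}\big)\ \ge\ \mathbb P\big(\Sigma_q\le e^{-\rho_0}\text{ for }\delta\le q\le t_k\big),$$
where $\Sigma_q=\Sigma(t_k-q,X+W_q)$.

Suppose that $\Sigma_0\le1+\sqrt\delta$. The event $\Sigma_\delta\le e^{-2\rho_0}$ has probability at least $ce^{-C\rho_0^2/\delta}\ge1/P$. If we add the drift $-r/\kappa$ to $x$, then $\Sigma_q$ becomes a positive martingale. Started below $e^{-2\rho_0}$, it stays below $e^{-\rho_0}$ with probability at least $1-e^{-\rho_0}$. By Girsanov's theorem and the Cauchy–Schwarz inequality, the probability without the drift is at least $c(1-e^{-\rho_0})^2$. Thus $Zh_k\ge1/P$ where $\Sigma\le1+\sqrt\delta$.

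Elsewhere $h_k\ge\Sigma/P$. Both lower bounds now follow from $\partial_xh_k=\kappa(h_k+Zh_k)$. The upper bound follows from (2.3). □

### 3.2 Lipschitz estimates

**Proposition 3.2** *We have $\gamma_k-C\sqrt{tL}\le s_k\le\bar s_k:=\min(\gamma_1+C_0,\ \gamma_k+P\sqrt t)$. There is a function $\beta(t)=P\sqrt{tL}$ such that*
$$|t\,\partial_tu_k|\le\beta(t)\,\partial_xu_k\quad(s_k<x\le\bar s_k+\sqrt t),\qquad |t\,\partial_ts_k|\le\beta(t).$$

*Proof.* The lower bound on $s_k$ is (3.2). The upper bound follows from $u_k\ge G_th_k^+-Pt$ and $h_k^+\ge(x-\gamma_k)^+/P$.

For the other claims we use induction on $k$, and drop the index. By (2.1) and the induction hypothesis, $e^{-rt}f$ is nonincreasing along the two vector fields $\pm t\partial_t+\beta(t)\partial_x$. Hence $|tf_t|\le rtf+\beta|f_x|$.

Fix $(t,X)$ in the stated region. Let $\tau$ be optimal in (2.2), and put $A=\{\tau=t\}$. By Brownian scaling,
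$$u(\mu^2t,X')\ge\mathbb E\Big[h^+(X'+\mu W_t)\mathbf 1_A-\mu^2\int_0^\tau f(\mu^2(t-q),X'+\mu W_q)\,dq\Big],$$
with equality at $\mu=1$, $X'=X$. Differentiating at this point gives
$$u_x=I+I',\qquad I=\mathbb E[\partial_xh^+\mathbf 1_A],\qquad I'=\mathbb E\int_0^\tau|f_x|\,dq,$$
$$2tu_t=\mathbb E\Big[W_t\cdot\nabla h^+\mathbf 1_A-\int_0^\tau\big(2f+2(t-q)f_t+W_q\cdot\nabla f\big)\,dq\Big].$$

On $\{|W_t|\le\rho(t)\}$, Proposition 3.1 and (2.6) give $h^++|W_t||\nabla h^+|\le P\sqrt{tL}\,\partial_xh^+$. Since $u\ge0$, (3.1) yields
$$r\,\mathbb E\tau\le\mathbb E[h^+\mathbf 1_A]\le P\sqrt{tL}\,I+\tfrac r2\,\mathbb E\tau .$$
So $\mathbb E\tau$ and $u$ are at most $P\sqrt{tL}\,I$. In particular $u_x>0$. Also $\mathbb E\int_0^\tau|W_q|\,dq\le C\,\mathbb E\tau$, because $\mathbb E|W_{q\wedge\tau}|^2\le d\,\mathbb E\tau$. As $\beta$ is increasing, we obtain
$$|tu_t|\le P'\sqrt{tL}\;I+\beta(t)\,I',$$
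where $P'$ depends on neither $\beta$ nor $k$. The choice $\beta=P'\sqrt{tL}$ gives $|tu_t|\le\beta u_x$. The level surfaces $\{u=\epsilon\}$ then satisfy the stated Lipschitz bound, and they converge to $s$ as $\epsilon\to0$. □

**Corollary 3.1** *For $k\ge2$ we have $\gamma_k\ge s_{k-1}(\delta,\cdot)+1/P$, so the exercise surface jumps at the date $T-t_k$. For every $k$, write $h_k(\gamma_k(y)+z,y)=zA_k(z,y)$ for $z\ge0$. Then*
$$|\partial^\alpha\nabla\gamma_k|\le P^{|\alpha|+1}|\alpha|!,\qquad|\partial^\alpha A_k|\le P^{|\alpha|+1}|\alpha|!\,A_k .$$

*Proof.* Let $k\ge2$. Proposition 3.1 gives $|\gamma_k-\gamma_{k-1}|\le C\rho(\delta)$, and then $G_\delta h_{k-1}^-\ge1/P$ on the graph of $\gamma_k$. By (2.3), $u_{k-1}(\delta)\ge1/P$ there. Since $u_{k-1}(\delta)$ is $P$-Lipschitz to the left of this graph, the first claim follows.

By Proposition 3.2, $\pi_{k-1}$ is therefore caloric in the backward cylinder of radius $1/P$ at each point $(\delta,X)$ with $x\ge\gamma_k$. By (2.3), $h_k$ extends holomorphically to the complex ball of radius $1/P$ about such an $X$, with bound $Pe^{\kappa(x-\gamma_k)}$. This is also clear for $k=1$.

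The holomorphic implicit function theorem and Proposition 3.1 give the bound for $\gamma_k$. The bound for $A_k=\int_0^1\partial_xh_k(\gamma_k+qz,y)\,dq$ follows from Cauchy's estimate and the lower bound on $\partial_xh_k$. □

### 3.3 Smoothness

The next lemma controls the dependence of $f_k$ on all the previous surfaces at once.

**Lemma 3.2** *We have $f_k(t,X)=e^{rt}F_k\big(X,s_1(t,\cdot),\dots,s_{k-1}(t,\cdot)\big)$. The map $F_k$ is holomorphic and bounded by $P$ under complex perturbations, of uniform norm at most $1/P$, of any real measurable arguments.*

*Proof.* Iterating (2.1) gives
$$F_k=\sum_{i=0}^{k-1}re^{rt_{k-i}}\int_{z_1,\dots,z_i<0}\ \prod_{j=1}^iK_\delta(X_j-X_{j-1})\,dz_j\,dy_j,$$
where $X_0=X$ and $X_j=(s_{k-j}(y_j)+z_j,y_j)$. A perturbation of size $\eta$ multiplies the modulus of the $j$-th factor by at most $\exp(C(\eta|X_j-X_{j-1}|+\eta^2)/\delta)$. For $\eta=\sqrt\delta/\ell$, each Gaussian integration costs at most a factor $e^{C/\ell}$. □

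The following local statement is classical in nature. We give a proof because we need uniform constants. Put $Q_R=(-R^2,0]\times B_R$.

**Lemma 3.3** *Let $u\ge0$ solve $\mathcal Hu=-f\mathbf 1_{\{u>0\}}$ in $Q_1$, where $\{u>0\}=\{x>s(t,y)\}$ and $s(0,0)=0$. Suppose that $|u_t|+|\nabla u|\le Ku_x$ and $f_x\le0$. Suppose also that, for some $n\ge1$, $f-1$ and its derivatives of parabolic order at most $2n$ are bounded by $1/2$. Then, in a smaller cylinder, $u$ is comparable to $((x-s)^+)^2$ and the derivatives of $s$ of parabolic order at most $2n$ are bounded. All constants depend only on $d,K,n$.*

*Proof.* *First step.* Put $z=x-s$. At a free boundary point, Harnack's inequality bounds $u$ by $CR^2$ at distance $R$ in the past. The usual comparison with a quadratic polynomial gives $\sup_{Q_R}u\ge cR^2$. With the monotonicity assumption, these facts give $cz^2\le u\le Cz^2$.

Interior estimates give $u_x\le Cz$. Hence $u_x\ge cR$ on a fixed fraction of each region $\{cR\le z\le R\}$. The weak Harnack inequality for the supersolution $u_x$ yields $u_x\ge cz$.

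*Second step.* Let $u_e$ be $u_t$ or $u_{y_i}$. Suppose that $u_e/u_x$ ranges over $[a,a+\omega]$ in a small cylinder $Q_R$ centred on the free boundary. One of the functions $(u_e-au_x)/\omega$ and $((a+\omega)u_x-u_e)/\omega$ is at least $u_x/2$ at $(-R^2/2,R/2,0)$. Call it $v$, and rescale to $R=1$. Then $0\le v\le u_x$ and $|\mathcal Hv|\le CR/\omega$. Given $\eta>0$, Harnack's inequality gives $v\ge c_\eta$ on $Q_{1/2}\cap\{z\ge\eta\}$, provided $R/\omega$ is small.

For $(t_0,X_0)\in Q_{1/4}\cap\{u>0\}$, consider
$$v-\mu\Big(u_x+u-\frac{|X-X_0|^2+t_0-t}{8(d+1)}\Big)\quad\text{on }Q_{1/2}\cap\{u>0,\ t<t_0\}.$$
For small $\eta$, this function is nonnegative on the part of the parabolic boundary where $z<\eta$. For small $\mu$, it is nonnegative on the rest. For small $R/\omega$, it is a supersolution. Hence $v\ge\mu u_x$ in $Q_{1/4}$.

The oscillation of $u_e/u_x$ in $Q_{R/4}$ is therefore at most $\max((1-\mu)\omega,CR)$. Passing to the limit in the level surfaces of $u$, we find that $s_t$ and $\nabla s$ are bounded in $C^\nu$ for some $\nu>0$.

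*Third step.* The functions $u_t$ and $\nabla u$ vanish on a $C^{1+\nu}$ boundary and solve heat equations with bounded right-hand sides. So they are bounded in $C^{1+\nu}$ up to the boundary, and there
$$(1+|\nabla s|^2)\,u_{xx}=2f.\tag{3.3}$$
Invert $\zeta=u_x$ as $x=H(t,\zeta,y)$. Then
$$H_t=\tfrac12\Delta_yH+\partial_\zeta\Big(f(t,H,y)-\frac{1+|\nabla_yH|^2}{2H_\zeta}\Big),$$
and by (3.3) the bracket vanishes at $\zeta=0$. This is a uniformly parabolic conormal problem, and $H_t$ and $\nabla H$ are bounded in $C^\nu$. Difference quotients and Schauder estimates bound $H$ in $C^{2n+\nu}$. Finally, $s=H(\cdot,0,\cdot)$. □

**Proposition 3.3** *The functions $s_k$ and $f_k$ are smooth for $t>0$. For each $n$ there are $C_n$ and $e_n$, independent of $k$ and $\delta$, such that, with $\varrho=\sqrt t\,L^{-e_n}$,*
$$|\partial_t^i\partial_y^\beta s_k|\le C_n\varrho^{\,1-2i-|\beta|},\qquad1\le2i+|\beta|\le2n .$$
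*Moreover $L^{-C}z^2\le u_k\le L^Cz^2$ for $0\le z=x-s_k\le\sqrt t\,L^{-C}$.*

*Proof.* Rescale parabolically by $\varrho$ at a point of the surface, and normalize $f_k$ to equal $1$ there. For large $e_n$, (2.6) and Proposition 3.2 give the monotonicity assumption of Lemma 3.3 with a fixed $K$. Let $C_n$ be the constant of that lemma.

Suppose that the estimate holds for all $i<k$. On the time interval of the cylinder, the oscillation in time of $s_i$ and its rescaled time derivatives are at most a constant times $C_n\varrho$. By Lemma 3.2, the rescaled $f_k-1$ and its derivatives up to order $2n$ are at most $P_n\varrho$, where $P_n$ is a power of $2+1/\delta$ independent of $k$. This is below $1/2$ for large $e_n$. Lemma 3.3 then gives the estimate for $s_k$ with the same constants. □

## 4 Estimates of all orders

For the $k$-th problem we use the variables
$$\theta=\log(t/T),\qquad\xi=\frac{x-\gamma_k(y)}{\sqrt t},\qquad y.$$
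The exercise surface becomes $\xi=\xi_k(\theta,y)$, with $|\xi_k|\le L^C$. For functions of $\xi$, the symbol $\Gamma_m$ is understood with $L+|\xi|$ in place of $L$.

**Lemma 4.1** *The derivatives of order $m$ of $\mathcal E_k$ in $(\theta,\xi,y)$ are at most $\Gamma_m\big(\mathcal E_k+te^{\kappa\sqrt t\,\xi^+}\big)$. On $\{\xi\le\xi_k\}$ they are at most $t\,\Gamma_m$.*

*Proof.* A change of variables gives
$$\mathcal E_k=\sqrt t\int_{\zeta>0}\zeta\,A_k(\sqrt t\,\zeta,\,y+\sqrt t\,\eta)\,K_1(w)\,d\zeta\,d\eta,$$
where $w=\big(\zeta-\xi+\int_0^1\nabla\gamma_k(y+q\sqrt t\,\eta)\cdot\eta\,dq,\ \eta\big)$. Note that $\zeta\le|\xi|+C|w|$. By Corollary 3.1, a derivative of order $m$ multiplies the positive integrand by at most $(L+m+|\xi|+|w|)^{C(m+1)}$.

The region $|w|\le L$ contributes at most $\Gamma_m\mathcal E_k$. The rest contributes at most $\Gamma_me^{\kappa\sqrt t\,\xi^+}e^{-cL^2}$, and $e^{-cL^2}\le Ct$. In the exercise region we have $\sqrt t\,\xi\le C$ and $\mathcal E_k=p_k-\pi_k\le Pt$. □

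**Theorem 4.1** *There is a constant $C=C(d,r,\sigma,T)$ such that, for all $\delta\in(0,T]$, all $k\le1+T/\delta$ and all $\theta\le0$, the quantity*
$$\big(2+1/\delta+|\theta|+|\xi|+m\big)^{C(m+1)}$$
*bounds the derivatives of order $m$ in $(\theta,\xi,y)$ of $\pi_k/t$ on $\{\xi\ge\xi_k\}$. Without the term $|\xi|$, it bounds those of $\xi_k$ in $(\theta,y)$ and those of $f_k$ and $p_k/t$ in $(\theta,X)$.*

*Proof.* Fix a large integer $M$ and put $\Lambda=\Lambda(t)=L(t)+M^2$. For $0\le\nu\le M^2/2$, the function $\sqrt t\,\Lambda(t)^\nu$ is increasing. Hence
$$\Lambda(t/2)^\nu\le2\Lambda(t)^\nu,\qquad\sup_{q\le t}q\Lambda(q)^\nu+\int_0^t\Lambda(q)^\nu dq\le3t\Lambda(t)^\nu .\tag{4.1}$$
We drop the index $k$ when possible.

*First step: a fixed domain.* Put $b=s-\gamma$ and $\Pi(t,z,y)=\pi(t,s(t,y)+z,y)$ for $z\ge0$. In these variables the heat operator is
$$\mathcal H_s=\partial_t-s_t\partial_z-\tfrac12\partial_z^2-\tfrac12\sum_i(\partial_{y_i}-s_{y_i}\partial_z)^2 .$$
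By smooth fit and (3.3), the pair $Y=(\Pi,b)$ solves
$$\begin{aligned}&\mathcal H_s\Pi=0&&(z>0),\\&\Pi-g=0,\quad\Pi_z-g_x=0,\quad(1+|\nabla s|^2)(\Pi_{zz}-g_{xx})-2f=0&&(z=0),\end{aligned}\tag{4.2}$$
where $f$, $g=p-\mathcal E$ and their derivatives are evaluated at $(t,s,y)$.

Let $\|\cdot\|_j$ be the parabolic $C^{j+1/2}$ norm on the time slab $[t/2,t]$, computed after dividing lengths by $\sqrt t$ and times by $t$. For unknowns $\dot Y=(\dot\Pi,\dot b)$ and right-hand sides $R=(R_0,\dots,R_3)$ of (4.2), put
$$N_t(\dot Y)=t^{-1}\|\dot\Pi\|_2+t^{-1/2}\|\dot\Pi_z\|_2+t^{-1/2}\|\dot b\|_2,$$
$$N'_t(R)=\|R_0\|_0+t^{1/2}\|\partial_zR_0\|_0+t^{-1}\|R_1\|_2+t^{-1/2}\|R_2\|_2+\|R_3\|_1 .$$

Let $\mathcal A$ be the space of bounded holomorphic functions on a tube $|\operatorname{Im}X|<1/P$, well inside the range of Lemma 3.2. Let $[f]_t$ be the rescaled norm in $C^{3/4}([t/2,t];\mathcal A)$. Let $[p]'_t$ be the analogous $C^{5/4}$ norm of $p/t$ on the tube of half the width.

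Write $f^{(j)}=(t\partial_t)^jf/j!$, and similarly for $p$ and $b$. These are the Taylor coefficients in $\lambda$ of $f^\lambda(t)=f(e^\lambda t)$, and so on. By (2.4),
$$p^\lambda(t)=\int_0^te^\lambda G_{e^\lambda(t-q)}f^\lambda(q)\,dq,\qquad\partial_tp^\lambda=e^\lambda\big(\tfrac12\Delta p^\lambda+f^\lambda\big).$$
The operators $e^\lambda G_{e^\lambda q}$ are holomorphic and uniformly bounded on $\mathcal A$ for $|\lambda|\le1$. The first formula thus controls the size of $p^{(j)}$, and the second controls its regularity in time. With (4.1), for $j\le M$,
$$[f^{(i)}]_q\le\Lambda(q)^\nu\ \text{ for all }i\le j,\ q\le t\quad\Longrightarrow\quad[p^{(j)}]'_t\le\Lambda^{\nu+C}.\tag{4.3}$$

Proposition 3.3 and Lemma 3.2 bound any fixed number of the $f^{(j)}$ by $L^C$, and so the same holds for the $p^{(j)}$. With Lemma 4.1, the boundary values of $\Pi$ are at most $tL^C$ in $\|\cdot\|_4$. Since $0\le\Pi\le Pt$, Schauder estimates give $\|\Pi\|_4\le tL^C$. They also show that $\Pi$ is smooth up to $z=0$.

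Here and below, Schauder estimates are applied on cylinders of radius $\sqrt t\,L^{-C}$, where the rescaled coefficients have bounded norms. Ellipticity is uniform because $|\nabla s|\le C$. All their constants are therefore at most $L^C$.

*Second step: the linearized system.* Put $\Phi=\dot\Pi-\Pi_z\dot b$. The linearization $\mathcal L\dot Y=R$ of (4.2) consists of $\mathcal H_s\Phi=R_0$ and, on $z=0$,
$$\Phi=R_1,\qquad\Phi_z+u_{xx}\dot b=R_2,$$
$$(1+|\nabla s|^2)(\Phi_{zz}+u_{xxx}\dot b)+2u_{xx}\nabla s\cdot\nabla\dot b-2f_x\dot b=R_3 .$$
The Dirichlet estimate controls $\|\Phi\|_2$. By (3.3) we have $u_{xx}\ge c$, so the second boundary condition can be used to eliminate $\dot b$ from the third. This gives a boundary condition for $\Phi_z$ with principal part $(1+|\nabla s|^2)\partial_z-2\nabla s\cdot\nabla_y$, which is uniformly oblique. Since $\mathcal H_s\Phi_z=\partial_zR_0$, the oblique estimate controls $\|\Phi_z\|_2$, and hence $\|\dot b\|_2$. Thus
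$$N_t(\dot Y)\le L^C\Big(t^{-1}\sup_{[t/4,t]}|\Phi|+N'_t(R)+N'_{t/2}(R)\Big).$$
If $\Phi$ is bounded and tends to $0$ uniformly as $t\to0$, the maximum principle and (4.1) give
$$N'_q(R)\le\Lambda(q)^\nu\ \text{ for all }q\le t\quad\Longrightarrow\quad N_t(\dot Y)\le\Lambda^{\nu+C}.\tag{4.4}$$

*Third step: the induction.* Let $D=(t\partial_t,\nabla_y)$ and $Y_\alpha=D^\alpha Y/\alpha!$. Choose $a_0$ such that $[f_k]_t+[f_k^{(1)}]_t\le L^{a_0}$ for all $k$. We shall choose $a_1$, and then $a$, independently of $k$, $\delta$ and $M$. We claim that for all sufficiently large $M$ and all $t$,
$$[f_k^{(j)}]_t\le\Lambda^{a_0+a(j-1)},\qquad1\le j\le M,\tag{$A_k$}$$
$$N_t(Y_{k,\alpha})\le\Lambda^{a_1+a(|\alpha|-1)},\qquad1\le|\alpha|\le M.\tag{$B_k$}$$
In the next two steps, the constants $C$ do not depend on $a_1$ or $a$.

*Fourth step: $(A_k)$ implies $(B_k)$.* For $\lambda=(\lambda_0,\lambda')$, define $\mathcal F(\lambda,\dot f,\dot p,\dot Y)$ from the left-hand sides of (4.2) as follows.

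- Replace $Y,f,p$ by $Y+\dot Y,\ f+\dot f,\ p+\dot p$.
- Replace $\partial_t$ by $e^{-\lambda_0}\partial_t$, and $\gamma(y)$ by $\gamma(y+\lambda')$.
- Evaluate the data at the point $(\gamma(y+\lambda')+b+\dot b,\ y+\lambda')$, and evaluate $\mathcal E$ at time $e^{\lambda_0}t$.
- Replace the resulting terms $\mathcal E,\mathcal E_x,\mathcal E_{xx}$ by their Taylor polynomials of degree $M$ in $(\lambda,\dot b)$.

Measure the arguments by $\omega=|\lambda|+[\dot f]_t+[\dot p]'_t+N_t(\dot Y)$, and the values by $N'_t$. Hölder spaces are Banach algebras. So the first step, Corollary 3.1 and Lemma 4.1 show that $\mathcal F$ is holomorphic and bounded by $\Lambda^C$ on the complex ball $\omega<\Lambda^{-C}$. It vanishes at $0$. By Cauchy's estimate, its linear part is at most $\Lambda^C\omega$, and the remainder is at most $\Lambda^C\omega^2$ on half of the ball.

Substitute the Taylor polynomials $\dot Y=\sum Y_\alpha\lambda^\alpha$, $\dot f=\sum f^{(j)}\lambda_0^j$ and $\dot p=\sum p^{(j)}\lambda_0^j$, where the degrees run from $1$ to $M$. The result is $O(|\lambda|^{M+1})$, by (4.2) at $(e^{\lambda_0}t,z,y+\lambda')$. We extract the coefficient of $\lambda^\alpha$ and use induction on $m=|\alpha|$.

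The remainder contributes only when $m\ge2$, and only through coefficients of order less than $m$. On the polydisc of radius $\Lambda^{-a}$, those coefficients give $\omega\le\Lambda^{C+a_1-a}$. By Cauchy's estimate, $(A_k)$ and (4.3),
$$N'_t(\mathcal LY_\alpha)\le\Lambda^{C+a_0+a(m-1)}+\mathbf 1_{\{m\ge2\}}\Lambda^{C+2a_1+a(m-2)} .$$
If $a\ge2a_1$, the first term dominates.

Now $Y_\alpha$ is a multiple of a first derivative of a coefficient of order $m-1$, or of $Y$ itself. The corresponding $\Phi$ is therefore bounded by $\sqrt t$ times a power of $\Lambda(t)$, and it tends to $0$ uniformly as $t\to0$. So (4.4) applies and gives $N_t(Y_\alpha)\le\Lambda^{C'+a_0+a(m-1)}$. This is $(B_k)$ with $a_1=a_0+C'$.

*Fifth step: $(B_i)$ for all $i<k$ implies $(A_k)$.* The case $j=1$ holds by the choice of $a_0$, so let $j\ge2$. By Lemma 3.2 and Proposition 3.2, the map
$$\big(\lambda_0,(\dot b_i)_{i<k}\big)\mapsto e^{re^{\lambda_0}t}F_k\big(\cdot,(s_i+\dot b_i)_{i<k}\big)$$
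is holomorphic and bounded by $\Lambda^C$ in $[\cdot]_t$ on a ball of radius $\Lambda^{-C}$. Here the $\dot b_i$ are measured in $C^{3/4}$ in time, uniformly in $y$ and $i$.

By $(B_i)$, the $C^{5/4}$ norm of $b_i^{(j)}$ is at most $C\Lambda^{a_1+a(j-1)}$. Since $jb_i^{(j)}=t\partial_tb_i^{(j-1)}$, its $C^{1/4}$ norm is at most $C\Lambda^{a_1+a(j-2)}$. By interpolation, its $C^{3/4}$ norm is at most $C\Lambda^{a_1+a(j-1)-a/2}$. Separating the linear part from the remainder as before, we get
$$[f_k^{(j)}]_t\le\Lambda^{C+a_1+a(j-1)-a/2}+\Lambda^{C+2a_1+a(j-2)} .$$
For large $a$, this gives $(A_k)$. The gain $\Lambda^{-a/2}$ is what prevents a loss from one right to the next. Thus $(A_k)$ and $(B_k)$ hold for every $k$.

*Sixth step: normal derivatives.* The equation for $\Pi$ reads
$$(1+|\nabla s|^2)\Pi_{zz}=2\Pi_t-\Delta_y\Pi+2\nabla s\cdot\nabla_y\Pi_z+(\Delta s-2s_t)\Pi_z,$$
and its coefficients do not depend on $z$. At any point, put
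$$n_j=t^{j/2-1}\sum_{|\alpha|\le M-2j}|D^\alpha\partial_z^j\Pi|\,\Lambda^{-a'|\alpha|}/\alpha!,$$
where $a'$ is a large constant. By $(B_k)$, $n_0+n_1\le\Lambda^C$. Differentiating the equation $j$ times in $z$ and using Leibniz's formula gives $n_{j+2}\le\Lambda^C(n_j+n_{j+1})$. Hence $n_j\le\Lambda^{C(j+1)}$.

For derivatives of total order $m$, take $M=2m+C$. Returning to the original variables through $\xi_k=b/\sqrt t$ and $z=\sqrt t\,(\xi-\xi_k)$ proves the theorem. □

## 5 Numerical scheme

Let $n\ge C+1/\delta$ be an integer, so that $P\le n^C$. By (2.1) and Proposition 3.2, we can fix $\Xi=n^C$ such that, for $-n\le\theta\le0$,
$$|\xi_k|<\Xi/4,\qquad\pi_k\le e^{-n}\ \ (\xi\ge\Xi/4),\qquad\mathcal E_k\le e^{-n}\ \ (\xi\le-\Xi/4).\tag{5.1}$$
Given a point $\mathbf z_*=(\theta_*,\xi_*,y_*)$ with $-n\le\theta_*\le0$ and $|\xi_*|\le\Xi$, put
$$\mathcal Q=\{-n\le\theta\le0,\ |\xi|\le\Xi,\ |y-y_*|_\infty\le n\}.$$
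In these variables,
$$t\mathcal H=\partial_\theta-\tfrac12\xi\partial_\xi-\tfrac12\partial_\xi^2-\tfrac12\sum_i\big(\sqrt t\,\partial_{y_i}-(\partial_{y_i}\gamma_k)\partial_\xi\big)^2 .$$
The scheme is the following linear program, over polynomials $w(\theta,\xi,y)$ of degree at most $N$:
$$\text{minimize }w(\mathbf z_*)\quad\text{subject to}\quad g_k^+\le w\le n^{C_3}\ \text{ and }\ t\mathcal Hw\ge0\ \text{ on }\mathcal Q.\tag{5.2}$$
Here $C_3$ is a large constant whose only role is to bound the feasible set. The function $\chi=1+n+\theta$ satisfies $1\le\chi\le n+1$ and $t\mathcal H\chi=1$. We add multiples of it to repair small violations of the constraints.

### 5.1 Convergence of the scheme

**Theorem 5.1** *There is $C$, independent of $k$ and $\delta$, with the following property. If $N\ge n^C$ and $\mathbf z_*$ lies in the closure of the continuation region, then the value of (5.2) differs from $\pi_k(\mathbf z_*)$ by at most $n^Ce^{-n}$.*

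*Proof.* *Lower bound.* Let $w$ be feasible. Then $\pi_k-w$ is a subsolution in the part of $\mathcal Q$ where $u_k>0$, and it is nonpositive on the exercise surface. It is at most $Pe^{-n}$ on the faces $\theta=-n$ and $\xi=\Xi$. It is at most $P$ on the faces $|y-y_*|_\infty=n$, which the Brownian motion reaches with probability at most $Ce^{-cn^2}$. Hence $w(\mathbf z_*)\ge\pi_k(\mathbf z_*)-n^Ce^{-n}$.

*Upper bound.* The second derivatives of $\pi_k$ jump across the exercise surface. We remove the jump by changing $\pi_k$ inside the exercise region.

Put $\zeta=\xi-\xi_k$, and let $v$ be the Taylor polynomial in $\zeta$ of degree $2n+2$ of $u_k/t$ at $\zeta=0^+$. Take $\varrho=n^{-C}$ with $C$ large. By Theorem 4.1, Lemma 4.1 and (3.3), on $-\varrho\le\zeta\le0$ we have
$$v\ge c\zeta^2,\qquad|\mathcal H(tv)+f_k|\le e^{-2n},$$
and the derivatives of $v$ of order $m\le2n$ are at most $n^{C(m+1)}$. For the second inequality, note that the residual vanishes to order $2n+1$ at $\zeta=0$, and that its derivative of that order is at most $n^{Cn}$.

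Put $\eta=c\varrho^2/4$. By rescaling a fixed Gevrey function, choose a concave nondecreasing $\Psi$ such that:

- $\Psi(a)=a$ on $[0,\eta]$;
- $\Psi$ is constant on $[2\eta,\infty)$;
- $|\Psi^{(m)}|\le\eta^{1-m}(Cm)^{2m}$ for $m\ge1$.

Define
$$w_0=\begin{cases}\pi_k,&\zeta\ge0,\\ g_k+t\Psi(v),&-\varrho\le\zeta\le0,\\ g_k+t\Psi(2\eta),&\zeta\le-\varrho.\end{cases}$$
This function is of class $C^{2n}$, and its derivatives of order $m\le2n$ are at most $n^{C(m+1)}$. Also $g_k^+\le\pi_k\le w_0\le P$. By concavity and $0\le\Psi'\le1$,
$$\mathcal H\big(t\Psi(v)\big)=\Psi'(v)\,\mathcal H(tv)+\big(\Psi(v)-v\Psi'(v)\big)-\tfrac t2\Psi''(v)|\nabla v|^2\ \ge\ -f_k-e^{-2n}.$$
Since $\mathcal Hg_k=f_k$, we have $\mathcal Hw_0\ge-e^{-2n}$ throughout $\mathcal Q$.

Lemma 2.1 gives a polynomial of degree $n^C$ within $e^{-2n}$ of $w_0$ in $C^2$. Adding $n^Ce^{-2n}\chi$ makes it feasible. Its value at $\mathbf z_*$ is at most $\pi_k(\mathbf z_*)+e^{-n}$. □

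**Remark 5.1** Take $N=n^C$ and $e^{-n}\le\epsilon\le n^{-C'}$, with $C'$ large. Suppose that $g_k^+$ is perturbed by at most $\epsilon$, and that $\gamma_k$ is perturbed in the operator by at most $\epsilon$ in $C^2$. Then the conclusion holds with error $n^C\epsilon$.

Indeed, by Markov's inequality, $t\mathcal Hw$ changes by at most $n^C\epsilon$, and adding $n^C\epsilon\chi$ compensates for both changes. The bound $w\le n^{C_3}$ is not used in the lower estimate, and it is slack in the upper one.

### 5.2 Complexity of the algorithm

We use two published results.

- In a fixed number of variables, one can decide whether a rational polynomial is negative somewhere on a rational box, in time polynomial in the degree and the bit size [22].
- Over a convex body with known inner and outer balls, approximate linear optimization reduces in polynomial time to approximate separation. The dependence on the accuracy and the radii is through their logarithms [16].

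**Theorem 5.2** *Fix $d$ and rational $r>0$, $T>0$ and $\sigma$, with $\sigma$ invertible. There are a constant $C$ and a deterministic algorithm with the following property. Given $\ell$ and rational $\delta\in(0,T]$, $S_0\in(0,\infty)^d$ and $\varepsilon\in(0,1)$, it computes $v^{(\ell)}(S_0)$ within $\varepsilon$ in the number of bit operations (1.2). The same bound holds for computing $s_k(t,y)$ within $\varepsilon$, for $k\le\min(\ell,1+T/\delta)$ and rational $y$ and $t\in(0,T]$.*

*Proof.* Take $n=C\lceil\delta^{-2}+\log(1/\varepsilon)+\text{length of the input}\rceil$. At stage $k$ we store Chebyshev interpolants of three functions:

- $\gamma_k$, in the variable $y$;
- $G_\delta\pi_{k-1}(t)$, in the variables $(\theta,X)$;
- $G_tm_k$, in the variables $(\theta,\xi,y)$.

The ranges are $-n\le\theta\le0$ and $|\xi|\le\Xi$. The ranges of $x$ and $y$ have size $n^C$ and shrink by $3n$ on each side at each stage. The range of $x$ always contains the layer $|\xi|\le\Xi$.

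By (2.4) and (2.5), $p_k=e^{rt_k}(e^{rt}-1)+G_\delta\pi_{k-1}$ and $G_tm_k=G_t\varphi(t_k)+\mathcal E_k$. Corollary 3.1, Lemma 4.1, Theorem 4.1 and Lemma 2.1 therefore show that one degree $n^C$, the same for all $k$, gives interpolation errors below $e^{-n}$. The exponential factor in Lemma 4.1 is absorbed by taking $M$ to be a larger power of $n$.

Let $\epsilon_k\ge e^{-n}$ bound the errors in the tables, measured in $C^2$ for $\gamma_k$. We build the next tables with $n^C$ operations and with $\epsilon_{k+1}\le n^C\epsilon_k$. Below, $\epsilon'$ denotes a quantity $n^C\epsilon_k$. By the choice of $n$, all these errors remain below $n^{C\ell}e^{-n}\le e^{-2n/3}$. This is much smaller than $\sqrt t$ for $\theta\ge-n$.

*First step: evaluation in the continuation region.* By (2.5), the tables give $g_k^+$ in the variables $(\theta,\xi,y)$ within $\epsilon'$. Here we use that $g_k-\varphi$ and $g_k^+$ are $P$-Lipschitz in $X$.

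The constraints of the perturbed program (5.2) involve only polynomials and exponentials. So they can be approximated by rational polynomials to any number of digits in polynomial time. The first result quoted above, combined with bisection, gives approximate separation. In the Chebyshev basis the feasible set is bounded by $n^C$, and it contains a ball of radius $n^{-C}$ about a multiple of $\chi$. The program is therefore solved with $n^C$ operations.

By Remark 5.1, we obtain $\pi_k$ and $u_k=\pi_k-g_k$ within $\epsilon'$ at any point of the layer known to satisfy $x\ge s_k$. A shift of $\epsilon'$ to the right allows for the error in the coordinate $\xi$.

*Second step: location of the surface.* Fix $(t,y)$. By Proposition 3.3, there is $\Lambda=n^C$ such that $z^2/\Lambda\le u_k\le\Lambda z^2$ for $0\le z=x-s_k\le\sqrt t/\Lambda$. Start at $\xi=\Xi/2$. While the computed value $\tilde u$ exceeds $3\epsilon'$, decrease $x$ by
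$$\min\big\{\sqrt t/\Lambda,\ \sqrt{(\tilde u-\epsilon')/\Lambda}\big\}.$$
This step never crosses $s_k$, and it is at least $\min(z,\sqrt t/\Lambda)/(2\Lambda)$. After $n^C$ steps we reach a point $\tilde s\ge s_k$ where $u_k\le4\epsilon'$.

Since $u_k$ is monotone, $\pi_k$ is within $4\epsilon'$ of $g_k$ to the left of $\tilde s$. Outside the layer, (5.1) allows us to replace $\pi_k$ by $p_k$ on the left and by $0$ on the right. So $\pi_k$ can be evaluated within $\epsilon'$ at every point that we need.

*Third step: the next tables.* We find $\gamma_{k+1}(y)$ by bisection on $h_{k+1}=\pi_k(\delta)-\varphi(t_{k+1})$. By Proposition 3.1, the error is at most $P\epsilon'$.

To compute $G_\delta\pi_k(t)$ at a node, integrate first in $x$. Up to $Ce^{-n}$, we may replace $\pi_k$ by $p_k$ for $\xi<-\Xi/2$ and by $0$ for $\xi>\Xi/2$. Between these limits it equals $g_k$ up to $\xi_k$, and it is smooth beyond $\xi_k$.

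The estimates of Section 4 apply to each of these three integrands, and also to each of the three integrals as a function of $y$. After truncation of the kernel at distance $n$, Gauss quadrature with $n^C$ nodes therefore has error $n^Ce^{-n}$. Splitting at $\tilde s$ instead of $s_k$ changes the integrand by at most $4\epsilon'$ times the kernel. The total error is $n^C\epsilon'$.

We compute $G_tm_{k+1}$ in the same way, in variables scaled by $\sqrt t$, splitting at an upper approximation of $\gamma_{k+1}$. Interpolation multiplies all these errors by at most $n^C$. Rounding errors are made negligible by carrying $n^C$ digits.

The first tables are obtained in the same manner from $\pi_0=0$. Each stage uses only the preceding tables, so the total cost is $\ell n^C$. The price is $e^{-rT}V_\ell(T)$, which is given by (2.5). The term $\pi_\ell$ is dropped if $T-t_\ell<Te^{-n}$.

Finally, for an input $(t,y)$ we have $4\epsilon'<t/\Lambda^3$. The second step then gives $0\le\tilde s-s_k\le2\sqrt{\Lambda\epsilon'}\le\varepsilon$. □

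### 5.3 Comparison with quantization and finite differences

The bounds for quantization trees in [5, 6, 7, 21], and the finite difference rates discussed in [7], are fixed powers of the number of nodes. By Theorem 5.2, a work budget $\mathcal W$ gives an error at most $\exp(-\mathcal W^{c})$, once $\mathcal W$ exceeds a fixed power of $2+1/\delta$ and of the input length. The constant $c$ is the same for every number of rights.

The older methods cover general diffusions and Lipschitz payoffs. Our proof uses constant coefficients, the absence of dividends and the monotonicity of the basket put. The exponent in (1.2) is large and depends on $d$ and on the model, and the dependence on $\delta$ is polynomial in $1/\delta$ rather than in $\log(1/\delta)$. We have not implemented the scheme, and we make no claim about its speed at ordinary accuracy.
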